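# Dead Time versus Packet Jitter: The Exact Stabilizability Limit of Additive Actuator Links for Plants with One Unstable Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability criteria for networked Smith predictors do not reveal how much delay variation a plant tolerates under the best controller. This paper addresses that question for discrete-time single-input single-output plants whose input is sent over a network. The plant has one real unstable pole $a>1$, all other poles are stable, and the relative degree including dead time is $n$. Suppose that the actuator adds up arriving control increments and that packet delays vary arbitrarily in $\{0,\dots,\bar\tau\}$. Then a causal stabilizing controller exists if and only if
$$\Big(\frac{2a}{a+1}\Big)^{\bar\tau}<1+a^{-n}.$$
Packets may overtake each other, and no packet numbers, time stamps or acknowledgments are needed. The formula rests on an exact criterion for links that give each packet an arbitrary finite impulse response from a finite set. For receivers that keep the newest numbered packet, the condition remains sufficient, and a nearby necessary condition is derived. For receivers that may apply outdated packets, and $n=1$, the largest admissible $\bar\tau$ differs from $\ln(1+\sqrt2)/\ln a$ by at most two.

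## I. Introduction

The Smith predictor [1] and its filtered version [2] compensate a known constant dead time of any length. Steinberger and Horn [3] studied what remains of this property over a packet network. They showed that stability depends on how the receiver selects and holds packets, and gave small gain criteria for three protocols, later sharpened in [4]. Related criteria for time-varying delays appear in [5]–[8]. All of these are sufficient conditions. When one fails, it remains unknown whether the test, the controller, the protocol or the plant is responsible.

Exact limits are known mainly for constant uncertainties. Time-invariant linear control of a plant with a real unstable pole $p$ tolerates an unknown constant delay of at most $2/p$ [9], whereas periodic controllers tolerate any bounded constant delay [10]. An exact bound on constant clock offsets for first-order plants is derived in [12]. For time-varying delays, [11] provides guaranteed margins.

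The closest result covering all causal controllers is the zero-error control capacity of Ranade and Sahai [13]. It shows that the critical pole of $x_{k+1}=ax_k+g_ku_k$ with arbitrary $g_k\in[g_-,g_+]$, $g_->0$, is $(g_++g_-)/(g_+-g_-)$. There, every input acts at once. With dead time and jitter, many inputs of unknown effect are under way simultaneously. To my knowledge, no exact limit was available for this situation.

The contributions concern a network between controller and actuator, and plants with exactly one unstable pole, which is real and greater than one.

- **(a)** For links on which packets act additively with uncertain impulse responses from a finite set, one recursively computed number $J$ decides stabilizability. When past link behavior is observed, $1/J$ is the exact minimal worst-case control effort, and a Smith-type predictor attains it.
- **(b)** For an unnumbered protocol that transmits increments, the boundary between dead time and jitter is found in closed form. It is the same for full information and for noisy output feedback.
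- **(c)** Two-sided bounds limit what the newest-packet protocol can gain over this unnumbered protocol. For the plant in [3], it gains nothing.
- **(d)** For the other two protocols of [3] and relative degree one, the limit is located to within two sampling steps.

Several ingredients are borrowed. Sending increments is the classical velocity form [15], and receivers that sum arriving packets have been studied for random delays [14]. The proofs use a polyhedral Lyapunov function, as is common in robust control [16], and a rescaling idea from quantized feedback [17].

Section II fixes the model. Sections III and IV treat additive links and packet selection protocols, respectively, and Section V lists what remains open.

*Notation:* $|\cdot|$ denotes the absolute value or Euclidean norm, and $\kappa=(a+1)/(2a)$. The letter $C$ denotes positive constants whose value may change. Symbols introduced in an appendix are local to it.

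## II. Problem Formulation

Let
$$\xi_{k+1}=A\xi_k+bv_k+w_k,\qquad y_k=c^T\xi_k+e_k \tag{1}$$
be a minimal realization of a known plant $P(z)=\hat P(z)z^{-\hat d}$, with disturbance $w_k$ and measurement noise $e_k$.

**Assumption 1 (Plant).** The matrix $A$ has a simple real eigenvalue $a>1$, and its other eigenvalues lie in the open unit disc. The relative degree of $P(z)$, which includes $\hat d$, is $n\ge1$. The zeros are unrestricted.

At time $k$, the controller sends a real number $u_k$, which may be any function of $y_0,\dots,y_k$. Initially the link is empty and $v_{-1}=0$.

**Assumption 2 (Network delay).** Packet $j$ arrives exactly once, at time $j+\tau_j$, where $\tau_j\in\{0,\dots,\bar\tau\}$ is arbitrary.

**Definition 1 (Protocols).** If nothing arrives at time $k$, then $v_k=v_{k-1}$. Otherwise the actuator proceeds as follows.

- $\mathcal P_1$: it applies the newest packet received so far.
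- $\mathcal P_2$: it applies the newest packet arriving at time $k$.
- $\mathcal P_3$: it applies an arbitrary packet arriving at time $k$.
- $\mathcal P_4$: it sets $v_k=v_{k-1}+\sum_{j:\,j+\tau_j=k}u_j$.

The first three are the protocols of [3]. Neither $\mathcal P_3$ nor $\mathcal P_4$ uses packet numbers.

**Definition 2 (Additive link).** Let $\mathcal G\subset\mathbb R^L$ be a finite nonempty set of *profiles* $(g_0,\dots,g_{L-1})$, extended by zeros. An additive link assigns an arbitrary $g^{(j)}\in\mathcal G$ to each packet $j$ and produces
$$v_k=\sum_{j\le k}g^{(j)}_{k-j}u_j .$$

Profiles can describe delay, gain errors, duplication and uncertain filtering.

**Definition 3 (Stabilizability).** The loop is *stabilizable* if some controller achieves $\xi_k\to0$ and $u_k\to0$ for $w=e=0$, all $\xi_0$ and all admissible link behaviors. It is *finite gain stabilizable* if some controller achieves, with $C$ and $\lambda<1$ independent of $\xi_0$, $w$, $e$ and the link behavior,
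$$|\xi_k|+|u_k|+|v_k|\le C\lambda^k|\xi_0|+C\sum_{i\le k}\lambda^{k-i}(|w_i|+|e_i|). \tag{2}$$

Bound (2) implies exponential stability and finite gain $\ell_p$ stability for all $p\in[1,\infty]$.

## III. Stabilizability Analysis for Additive Links

### A. Criterion and optimal predictor for the case with link information

Choose $\zeta$ with $\zeta^TA=a\zeta^T$ and $\zeta^Tb=1$, and let $w=e=0$. Put $x_k=\zeta^T\xi_{k-n+1}$ for $k\ge n-1$, and $x_k=a^{k-n+1}\zeta^T\xi_0$ for smaller $k$. An additive link gives
$$x_{k+1}=ax_k+\sum_{j\le k}\gamma^{(j)}_{k-j}u_j , \tag{3}$$
where $\gamma^{(j)}$ is $g^{(j)}$ preceded by $n-1$ zeros and has length $\ell=L+n-1$.

Let $\omega(j,k)$ consist of the first $\min\{k-j,\ell\}$ entries of $\gamma^{(j)}$. A controller is *informed* if, at time $k$, it knows the initial state and all $\omega(j,k)$ with $j<k$. The outputs $y_0,\dots,y_k$ depend only on $\xi_0$ and $v_0,\dots,v_{k-n}$. Informed controllers therefore include all output feedback controllers.

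To each prefix $\omega$ of a padded profile, assign a midpoint $m_\omega$ and a radius $\rho_\omega$. For complete profiles both are zero. Otherwise, $[m_\omega-\rho_\omega,\,m_\omega+\rho_\omega]$ is the smallest interval containing
$$\Big[g+\frac{m_{\omega g}}a-\rho_{\omega g},\ \ g+\frac{m_{\omega g}}a+\rho_{\omega g}\Big] \tag{4}$$
for every entry $g$ that can follow $\omega$. With $\emptyset$ denoting the empty prefix, define
$$J=\frac{|m_\emptyset|}{a}-\rho_\emptyset . \tag{5}$$

**Theorem 1 (Exact criterion and minimal effort).** Consider (3) with $a>1$ and a finite profile set.

(i) If $J>0$, the predictor
$$m_\emptyset u_k=-ax_k-\sum_{j<k}m_{\omega(j,k)}u_j \tag{6}$$
drives $x_k$ and $u_k$ to zero exponentially, uniformly over all profile sequences, and $\sum_k|u_k|\le|x_0|/J$.

(ii) Let $x_0\ne0$. If any informed controller achieves $x_k,u_k\to0$ for all profile sequences, then $J>0$, and some profile sequence forces $\sum_k|u_k|\ge|x_0|/J$.

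*Proof.* Define
$$p_k=x_k+\frac1a\sum_{j<k}m_{\omega(j,k)}u_j,\qquad z_k=ap_k+m_\emptyset u_k,\qquad V_k=|p_k|+\sum_{j<k}\rho_{\omega(j,k)}|u_j| .$$
Then $V_0=|x_0|$, and (3) gives
$$p_{k+1}=z_k+\sum_{j\le k}\epsilon_{j,k}u_j,\qquad \epsilon_{j,k}=\gamma^{(j)}_{k-j}+\frac{m_{\omega(j,k+1)}}a-m_{\omega(j,k)} .$$
By (4), $|\epsilon_{j,k}|\le\rho_{\omega(j,k)}-\rho_{\omega(j,k+1)}$. Hence
$$V_{k+1}\le V_k-|p_k|+|z_k|+\rho_\emptyset|u_k| . \tag{7}$$

Each endpoint of the smallest interval comes from some continuation in (4). The link can therefore attain the bound on $\epsilon_{j,k}$ with either sign, separately for each packet. By aligning every $\epsilon_{j,k}u_j$ with $z_k$, or with a common sign if $z_k=0$, it turns (7) into an equality.

Under (6), $z_k=0$ and $|p_k|=|m_\emptyset u_k|/a$. Thus $V_{k+1}\le V_k-J|u_k|$, which gives the effort bound. The tails $S_k=\sum_{i\ge k}|u_i|$ satisfy, for $k\ge\ell$,
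$$JS_k\le V_k\le\rho_\emptyset(S_{k-\ell}-S_k),$$
so they decay exponentially. By (6), so does $x_k$. This proves (i).

For any controller, $|z_k|\ge|z_k|/a\ge|p_k|-|m_\emptyset u_k|/a$. Equality in (7) then yields $V_{k+1}\ge V_k-J|u_k|$. Convergence implies $V_k\to0$, and (ii) follows. ∎

**Remark 1.** For $L=n=1$, the condition $J>0$ gives the threshold of [13].

### B. Criterion for the case with output feedback

**Theorem 2 (Dead time versus jitter).** Let Assumption 1 hold.

(i) Over an additive link with a finite profile set, the loop is stabilizable if and only if $J>0$.

(ii) Under Assumption 2 and protocol $\mathcal P_4$, the loop is stabilizable if and only if
$$\Big(\frac{2a}{a+1}\Big)^{\bar\tau}<1+a^{-n}. \tag{8}$$

In both cases, the condition implies finite gain stabilizability from $(y_k)$ alone. If it fails, no informed controller stabilizes the loop either.

*Proof.* See Appendix A. ∎

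**Remark 2.** For pure delays, (6) reads
$$u_k=-\frac{a^n}{\kappa^{\bar\tau}}x_k-\sum_{i=1}^{n-1}a^iu_{k-i}-a^{n-1}\sum_{i=n}^{n-1+\bar\tau}\kappa^{\,n-1-i}\,\mathbf 1\{\tau_{k-i}>i-n\}\,u_{k-i}.$$
For $\bar\tau=0$, this is the usual deadbeat predictor. With jitter, a packet whose effect has not yet been observed stays in the prediction, and its weight grows by $1/\kappa$ per step.

**Remark 3.** Let the sampling time $T_s$ tend to zero with $a=e^{pT_s}$, dead time $T=nT_s$ and jitter $\Delta=\bar\tau T_s$. The boundary of (8) converges to
$$\Delta=\frac2p\ln\big(1+e^{-pT}\big).$$

**Remark 4.** Suppose that an additive link both delays each packet and multiplies it by $1\pm\beta$. This leaves the midpoints unchanged and adds $\beta$ to $\rho_\emptyset$. The exact condition is then $\kappa^{\bar\tau}(1+a^{-n})>1+\beta$.

## IV. Stabilizability Analysis for Packet Selection Protocols

### A. Limits for protocols $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$

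Define $W_i=\kappa^{2i}(1+a^{i-n})/2$ for $0\le i\le n$, and $W_i=\kappa^{n+i}$ for $i\ge n$.

**Theorem 3 (Newest numbered packet).** Let Assumptions 1 and 2 hold. If (8) holds, the loop is finite gain stabilizable under $\mathcal P_1$. If the loop is stabilizable under $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$, then
$$J_1(\bar\tau):=a^{-n}-\Big(1-\frac1a\Big)\sum_{i=0}^{\bar\tau-1}W_i>0 . \tag{9}$$

*Proof.* See Appendix B. ∎

Conditions (8) and (9) coincide for $\bar\tau=1$ and for $n=1$.

**Theorem 4 (Outdated packets).** Let Assumptions 1 and 2 hold, with protocol $\mathcal P_2$ or $\mathcal P_3$.

(i) If $a^{\bar\tau-2}\ge1+\sqrt2$, the loop is not stabilizable.

(ii) If $n=1$ and $a^{\bar\tau+1}<1+\sqrt2$, the loop is finite gain stabilizable.

*Proof.* See Appendix C. ∎

**Remark 5.** In [3], the network lies between sensor and controller. Condition (9) and Theorem 4(i) also constrain that configuration for every finite-dimensional linear time-invariant controller, including filtered Smith predictors. To see this, regard the series connection from the receiver output to $y$ as the plant, closed by $u_k=y_k$. It has the eigenvalue $a$ and relative degree at least $n$. Either that mode is uncontrollable or the impossibility proofs apply, since they use no other property of the plant.

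### B. Numerical example

The plant in [3] has $a=e^{0.05}$ and $n=6$. Condition (8) holds exactly for $\bar\tau\le22$, and (9) fails at $\bar\tau=23$. The largest admissible delay bound on the actuator link is therefore 22 for both $\mathcal P_4$ and $\mathcal P_1$. By Theorem 4(i), it is at most 19 for $\mathcal P_2$ and $\mathcal P_3$. For comparison, [4] certifies 6 for $\mathcal P_1$ and 3 for $\mathcal P_3$, using one fixed predictor tuning on the sensor link.

The critical values of $p\Delta$ in the limit of Remark 3 are as follows.

| Protocol | $pT=0$ (with $n=1$) | $pT=1$ | $pT=2$ |
|---|---|---|---|
| $\mathcal P_4$ | 1.386 | 0.627 | 0.254 |
| $\mathcal P_1$ | 1.386 | 0.627 to 0.671 | 0.254 to 0.267 |
| $\mathcal P_2,\mathcal P_3$ | 0.881 | at most 0.671 | at most 0.267 |

Without dead time, applying outdated packets costs about 36% of the admissible jitter. Protocol $\mathcal P_4$ avoids this loss without numbering.

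## V. Summary and Outlook

For plants with one real unstable pole, stabilizability over additive actuator links is decided by the recursion (4). For incremental transmission, the criterion becomes the closed formula (8).

The output feedback controllers constructed here are nonlinear, and their gains are not optimized. The exact limit remains open for $\mathcal P_1$ between (8) and (9), and for $\mathcal P_2$ and $\mathcal P_3$ with dead time. Plants with several unstable poles are covered only by the necessary conditions.

## Appendix A: Proof of Theorem 2

### 1) Reduction and necessity

Under $\mathcal P_4$, the quantity $\tilde x_k=((a-1)\zeta^T\xi_k+v_{k-1})/a$ satisfies
$$\tilde x_{k+1}=a\tilde x_k+\sum_{j+\tau_j=k}u_j.$$
Using it in place of $\zeta^T\xi_k$ gives (3), with $\mathcal G$ consisting of the $\bar\tau+1$ unit vectors. Packet $j$ enters (3) at time $t_j=j+n-1+\tau_j$.

A prefix that already contains the entry 1 has $m=\rho=0$. The zero prefix of length $n-1+\bar\tau-i$, for $0\le i\le\bar\tau$, has $m=\kappa^i$ and $\rho=1-\kappa^i$. This is clear for $i=0$. In the induction step, (4) produces the interval $[m/a-\rho,1]$, whose midpoint is $\kappa m$. Each of the $n-1$ leading zeros divides $m$ by $a$ and preserves $\rho$. Thus
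$$J=\kappa^{\bar\tau}(1+a^{-n})-1,$$
and $J>0$ is equivalent to (8).

Stabilization implies $v_k\to0$ and hence $x_k\to0$. Necessity in both parts follows from Theorem 1(ii).

### 2) Steering the actuator sum

Under $\mathcal P_4$, the sum of all increments must also be controlled.

**Lemma 1.** Let (8) hold. From $x_0=0$ and an empty link, some informed strategy makes $x_k,u_k$ decay exponentially and achieves $1\le\sum_ku_k\le C_0$, uniformly over all delays.

*Proof.* Put $K=1/J$ and $T'=T+\ell$, where $\ell=n+\bar\tau$. It suffices to find a strategy that sends nonzero packets only at times $0,\dots,T$ and satisfies, for every delay pattern,
$$\sum_{j\le T}u_j>K|x_{T'}|,\qquad x_{T'}=\sum_{j\le T}a^{T'-1-t_j}u_j . \tag{10}$$
Indeed, starting (6) at time $T'$ changes the sum by at most $K|x_{T'}|$, and scaling finishes the construction.

Writing (10) with both signs $\sigma=\pm1$ gives finitely many strict linear inequalities. The unknowns are the values of $u_j$ on the atoms of the controller's information $\mathcal F_j$. Gordan's theorem [18] states that if $Mu>0$ has no solution, some probability vector annihilates $M$ from the left. If (10) is infeasible, there is therefore a probability distribution on delay patterns and signs with
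$$\mathbb E\big[\sigma Ka^{T'-1-t_j}\mid\mathcal F_j\big]=1,\qquad 0\le j\le T .$$
Discard outcomes of probability zero, and set $\Lambda_k=Ka^{T'-1-k}\,\mathbb E[\sigma\mid\mathcal F_{k+1}]$ for $-1\le k<T'$. Since $\{t_j=k\}\in\mathcal F_{k+1}$,
$$\mathbb E[\Lambda_k\mid\mathcal F_k]=\Lambda_{k-1}/a,\qquad \mathbb E[\Lambda_{t_j}\mid\mathcal F_j]=1 . \tag{11}$$
It remains to show that this is impossible for large $T$.

*Two inequalities.* Suppose that an interval $[\alpha,\beta]$ contains 0 and all values of $\Lambda_{j-1},\dots,\Lambda_{j-1+\ell}$. By (11) it contains 1, so $\beta-\alpha\ge1$. Put
$$\pi=\frac{-\alpha}{\beta-\alpha},\qquad q_\pi=\pi+\frac{1-\pi}a,\qquad \varphi(\pi)=\big(\pi+(1-\pi)a^{-n}\big)q_\pi^{\bar\tau}.$$
Checking the endpoints shows that $\Lambda/a-\alpha\ge q_\pi(\Lambda-\alpha)$ on $[\alpha,\beta]$. Hence $q_\pi^{-k}(\Lambda_k-\alpha)$ is a nonnegative submartingale on this time range. Optional stopping between $j-1+n$ and $t_j$ gives
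$$1-\alpha\ge q_\pi^{\bar\tau}(a^{-n}\Lambda_{j-1}-\alpha).$$
Together with the same argument for $\beta-\Lambda_k$, this yields
$$\begin{aligned}1-\alpha&\ge(\beta-\alpha)\varphi(\pi)-(\beta-\Lambda_{j-1}),\\ \beta-1&\ge(\beta-\alpha)\varphi(1-\pi)-(\Lambda_{j-1}-\alpha).\end{aligned} \tag{12}$$
As a product of positive increasing affine functions, $\varphi$ is convex. Therefore
$$\varphi(\pi)+\varphi(1-\pi)\ge2\varphi(1/2)=1+J. \tag{13}$$

*A bound independent of $T$.* Let $B$ be the largest value of $|\Lambda_k|$. If it is attained at some $k\le T-1$, then (12) with $[-B,B]$ gives $B\le1/J$. Otherwise $B\le Ka^\ell$ by definition. So $B\le Ka^\ell$ in both cases.

*Contradiction.* Let $[\alpha_k,\beta_k]$ be the convex hull of all values of $\Lambda_{-1},\dots,\Lambda_k$. These intervals increase within $[-B,B]$. Given $\varepsilon>0$ and large $T$, there is thus a $k\le T-1$ with
$$[\alpha_{k+\ell},\beta_{k+\ell}]\subset[\alpha_k-\varepsilon,\beta_k+\varepsilon].$$
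By (11), $\alpha_k/a\ge\alpha_k-\varepsilon$, so $\alpha_k\le\eta:=\varepsilon a/(a-1)$. Likewise, $\beta_k\ge-\eta$.

Consequently, (12) applies with $[\alpha,\beta]=[\alpha_k-\eta,\beta_k+\eta]$ whenever $j-1\le k$. Use its first line where $\Lambda_{j-1}=\beta_k$ and its second line where $\Lambda_{j-1}=\alpha_k$. Adding them and using (13) gives $J\le(\beta-\alpha)J\le2\eta$, which is false for small $\varepsilon$. ∎

Now start with no nonzero packet under way, reduced state $x$ and actuator value $v$. Superpose the predictor (6) for $x$ and the strategy of Lemma 1 multiplied by $-v/C_0$. This is possible because each is a function of the observed delays. Stop after $T_1$ steps and send zeros for $\ell$ steps. The new values satisfy
$$|x'|\le\varepsilon(|x|+|v|),\qquad |v'|\le(1-1/C_0)|v|+|x|/J+\varepsilon(|x|+|v|),$$
where $\varepsilon\to0$ as $T_1\to\infty$. For small $\varepsilon$, the coefficient matrix has spectral radius below one. Repetition drives $x_k,u_k,v_k$ to zero uniformly.

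### 3) Removing the link information

Call a packet *neutral* if it is zero (additive links and $\mathcal P_4$) or repeats the preceding packet ($\mathcal P_2$ and $\mathcal P_3$). A fixed number of neutral packets makes the link *idle*. This means that the actuator value $v$ is known to the controller and that packets under way are all zero or, respectively, all equal to $v$. For $\mathcal P_2$ and $\mathcal P_3$ with $n=1$, an informed strategy means one that uses the initial state and the previously applied inputs.

**Lemma 2.** Suppose that, from every $X=(\xi,v)$ with an idle link, some informed strategy drives $\zeta^T\xi_k,u_k,v_k$ to zero uniformly over all link behaviors when $w=e=0$. Then the loop is finite gain stabilizable.

*Proof.* Fix an initial state $X^0$ of norm one. The stable modes also converge uniformly, since $v_k\to0$. Truncate the strategy and append a neutral phase of fixed length, long enough to make the link idle and then collect $\dim\xi$ further outputs. With a late enough truncation, this gives an epoch of length $T$ with $|X_T|\le1/8$ for all link behaviors.

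The strategy in this epoch is a finite decision tree. For additive links and $\mathcal P_4$, consider the first step at which two histories of the packets sent before truncation differ. The resulting plant inputs differ by a nonzero linear form in the packet values on their common branch. A small generic perturbation of the tree's packet values makes all these finitely many differences nonzero and preserves $|X_T|\le1/4$. Since $c^TA^{n-1}b\ne0$, the noise-free outputs up to time $k$ then determine the information needed at time $k$. For $\mathcal P_2$ and $\mathcal P_3$, they do so without perturbation.

The actual controller works in epochs, the first being purely neutral. Let $\nu$ and $\nu_-$ be the maxima of $|w_i|+|e_i|$ in the current and preceding epochs. By observability, the preceding neutral phase supplies an estimate with $|\hat X-X|\le C\nu_-$.

If $\hat X=0$, the epoch is purely neutral. Otherwise, the controller runs the tree of some $X^0$ near $\hat X/|\hat X|$, scaled by $|\hat X|$. It replaces each measurement by the nearest scaled nominal output compatible with its earlier replacements.

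As long as these replacements are correct, the packets are exactly the scaled nominal ones. The trajectory then deviates from the scaled nominal trajectory by at most a constant times $\big|X-|\hat X|X^0\big|+\nu$. The nominal outputs form a finite set. Hence there is $\varepsilon(X^0)>0$ such that
$$\big|X/|\hat X|-X^0\big|+\nu/|\hat X|\le2\varepsilon(X^0)$$
ensures correct replacements throughout the epoch and $|X_T|\le|X|/2$.

Cover the unit sphere by finitely many balls of radius $\varepsilon(X^0)$, and choose the tree according to this cover. Contraction then occurs whenever $\nu+\nu_-\le\varepsilon'|X|$, for a fixed $\varepsilon'>0$. Even with incorrect replacements, the link ends idle, and all signals are bounded linearly by $|X|$, $\nu_-$ and the disturbances so far. Therefore
$$|X_T|\le|X|/2+C(\nu+\nu_-)$$
always holds. Epoch lengths are bounded, so (2) follows. ∎

Theorem 1(i) and part 2) verify the hypothesis of Lemma 2 for additive links and $\mathcal P_4$, respectively. Theorem 2 follows. ∎

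## Appendix B: Proof of Theorem 3

Under $\mathcal P_1$, the applied value is the sum of the increments $u_j-u_{j-1}$ up to the newest packet received, with $u_{-1}=0$. Each increment takes effect exactly once, with delay at most $\bar\tau$. Sending the partial sums of the packets of a $\mathcal P_4$ controller therefore proves sufficiency.

When packets arrive in order and the newest is selected, all three protocols act on the increments as $\mathcal P_4$ does. For necessity, it thus suffices to defeat every informed controller for (3) by an order-preserving pattern. Below, $u_j$ denotes the increment.

Let $J_1(\bar\tau)\le0$. Choose $d<\bar\tau$ with $J_1(d)>0\ge J_1(d+1)$, and independent deadlines $D_j\in\{d,d+1\}$ with $\mathbb E J_1(D_j)=0$. Independently, let $s_k\in\{\pm1\}$ be a Markov chain with $s_{-1}=1$ that keeps its sign with probability $\kappa$. Its conditional mean is $s_{k-1}/a$. Define
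$$\tau_j=\min\{i\ge0:\ i=D_j,\ \text{ or }\ s_{j-1+i}\ne s_{j-1},\ \text{ or }\ s_{j-1+n+i}\ne s_{j-1}\}.$$

*Order is preserved.* Put $i=\tau_{j+1}$. If $i=D_{j+1}$, then $\tau_j\le D_j\le i+1$. Otherwise $s_j,s_{j+i},s_{j+n+i}$ are not all equal. One of them then differs from $s_{j-1}$, and again $\tau_j\le i+1$.

*Every packet has zero mean signed effect.* Let $\mathcal F_k$ be generated by $s_i,D_i$ for $i<k$. Then $x_k$ and $u_k$ are $\mathcal F_k$-measurable. For $i<D_j$, the event $\tau_j>i$ requires the chain to equal $s_{j-1}$ at the offsets $0,\dots,i$ and $n,\dots,n+i$ from $j-1$. Its conditional probability is $W_i$. Taking expectations in
$$s_{t_j}=s_{j-1+n}+\sum_{i\ge0}\mathbf 1\{\tau_j>i\}(s_{j+n+i}-s_{j-1+n+i})$$
gives $\mathbb E[s_{t_j}\mid\mathcal F_j]=s_{j-1}\mathbb E J_1(D_j)=0$.

By (3), it follows that
$$M_k=s_{k-1}x_k+\sum_{j<k}u_j\,\mathbb E\big[s_{t_j}\mathbf 1\{t_j\ge k\}\mid\mathcal F_k\big]$$
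is a martingale. Take $x_0>0$. Each $\mathcal F_k$ is finite, so successive outcomes can be chosen with $M_k\ge x_0$ for all $k$. Since $|M_k|\le|x_k|+\sum_{k-\ell\le j<k}|u_j|$, the resulting pattern prevents $x_k,u_k\to0$. ∎

## Appendix C: Proof of Theorem 4

Put $x_k=\zeta^T\xi_k$ and $r_j=-u_j/(a-1)$. If the value $r$ is applied at time $k$, then
$$x_{k+1}-r=a(x_k-r). \tag{14}$$
This equation is invariant under common translations and scalings of $x$ and $r$.

### 1) Impossibility

It suffices to treat $\mathcal P_2$, whose behaviors are also allowed by $\mathcal P_3$. The hypothesis implies $\bar\tau\ge3$.

Say that a *round* starts at time $p$ if all packets sent before $p$ have arrived by time $p$ and the applied value $r$ differs from $x_p$. For $x_0\ne0$, immediate delivery either starts a round or keeps $x$ constant forever. Normalize $x_p-r=1$, put $\theta=a^{2-\bar\tau}$, and let nothing arrive at $p+1$.

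- If $r_{p+1},r_{p+2}\ge x_{p+2}+\theta$, deliver all pending packets up to $p+1$ at time $p+2$. Put $j=p+2$ and $g=p+1+\bar\tau$, and deliver nothing else before $g$. Then $r_j-x_g\ge a^{\bar\tau-1}\theta=a$.
- Otherwise, choose $j\in\{p+1,p+2\}$ with $r_j<x_{p+2}+\theta$. Put $g=p+\bar\tau$ and deliver nothing before $g$. Since $\theta^{-1}\ge1+\sqrt2$,
$$x_g-r_j>a^{\bar\tau}-a^2-\theta\ge a^2(\theta^{-1}-1-\theta)\ge a.$$

In both cases, $j<g<j+\bar\tau$ and no packet is overdue at time $g$.

If $|x_g-r_g|\ge1$, deliver everything at time $g$, which starts a new round. Otherwise, deliver everything except packet $j$ at time $g$, and packet $j$ alone at time $g+1$. Then $|x_{g+1}-x_g|<a-1$, so a new round starts with $|x_{g+1}-r_j|\ge1$.

The offset at the start of a round never decreases. By (14), $x_k$ cannot converge.

### 2) Parameters for the controller

Put $N=\bar\tau+1$. Call a time at which a packet is selected a *refresh*. Only two facts are used: refreshes are at most $N$ steps apart, and a selected packet is at most $N$ steps old. Any behavior with these properties, including repeated selection of a packet, is called a *play*.

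Fix $E$ with $\max\{a^N,2.4\}\le E<1+\sqrt2$. Put $F=E-1$ and $\vartheta=E^2-2E\in[0.96,1)$. For $l=1-\alpha$ and $h=1+\beta$, define $R_-=E/(h+F)$, $R_+=E/(l+F)$ and
$$\begin{aligned}G_1&=Eh^2-(Eh-F)(l+F)=\alpha-\vartheta\beta+E\beta(\alpha+\beta),\\ G_2&=(El-F)(h+F)-El^2=\beta-\vartheta\alpha-E\alpha(\alpha+\beta),\\ G_3&=\frac{Fh}{l+F}-(\alpha+\beta)\Big(1+\frac{E\alpha h}{\beta l}\Big).\end{aligned}$$

On the curve $\alpha=\alpha^\circ(\beta):=\beta(1-E\beta)/(1+E\beta)$, $0<\beta\le1/E$, one has
$$G_1=(1-\vartheta)\beta,\qquad G_2=(1-\vartheta)\alpha+\frac{(\beta-\alpha)^2}{\beta}\ge\frac{(1-\vartheta)\beta}2 .$$
With $y=E\beta$, one also has $\alpha\le1/(4E)$ and
$$\frac{\alpha+\beta}h=\frac{2y}{(1+y)(E+y)}\le\frac1{E+1},\qquad \frac{E\alpha(\alpha+\beta)}\beta=\frac{2y(1-y)}{(1+y)^2}\le\frac14 .$$
Hence $G_3/h\ge F/E-1/(E+1)-1/(4l)>0.01$.

Let $\beta_t=(1-\varepsilon_1)^{\max\{0,t-T_0\}}/E$. Two parameter pairs are attached to time $t$:

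- The *tight pair* is $l_t=1-\alpha^\circ(\beta_t)+\varepsilon_1\beta_t$ and $h_t=1+\beta_t$.
- The *loose pair* $(l,h)$ has $\alpha=\alpha^\circ(\beta_t)+\varepsilon_2\beta_t$ and $\beta=(1+\varepsilon_2)\beta_t$.

Choose $\varepsilon_2$, $\varepsilon_1$ and a further constant $\varepsilon_3$ sufficiently small, in this order and independently of $T_0$. Each loose pair then satisfies $l<1<h$, $G_1,G_2\ge(1-\vartheta)\beta_t/4$ and $G_3\ge0$. Moreover, $l\le l_k$ and $h\ge h_k$ whenever $|k-t|\le3N$.

### 3) Control law and invariance

Start with $x_0=1$ and an idle link with value $r_*$, where $|r_*-1|\le\varepsilon_3$. Treat $r_*$ as an extra packet sent at time 0 before packet 0, and count time 0 as a refresh.

At time $t$, let $r_{\min}$ and $r_{\max}$ be the extremes of the held value and all earlier packets sent in $[t-N,t]$. Using the loose pair, let $r^-$ be the point of $[x_t/h,R_-x_t]$ nearest to $r_{\min}$. Let $r^+$ be the point of $[R_+x_t,x_t/l]$ nearest to $r_{\max}$. Set
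$$X^+=Ex_t-Fr^-,\qquad X^-=Ex_t-Fr^+,\qquad r_t=\tfrac12\big(X^+/h+X^-/l\big).$$

The claim, proved by induction on $t$ over all plays, is that $x_t>0$ and
$$\Gamma_t:=X^-/l-X^+/h\ge\eta\beta_tx_t, \tag{15}$$
where $\eta>0$ depends only on $E$.

Since $X^+/h\ge R_-x_t$ and $X^-/l\le R_+x_t$, inequality (15) implies $r^-\le r_t\le r^+$. For small $\varepsilon_2$, it also implies
$$\{x_t,\ Ex_t-Fr_t\}\subset[X^-,X^+]\subset[l_tr_t,\ h_tr_t]. \tag{16}$$
Consequently, for the loose pair of any time within $3N$ of $t$,
$$R_-x_t\le r_t\le R_+x_t . \tag{17}$$
The extra packet satisfies (17) as well. Assume now that the claim holds before time $t$.

*Step 1: each packet remains close to the state.* Consider a play that applies only packets preceding packet $t$ before time $s$. For each such packet $j$ with $j\le s\le j+N$,
$$r_j\min_{j\le i\le j+N}l_i\ \le\ x_s\ \le\ r_j\max_{j\le i\le j+N}h_i . \tag{18}$$
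For $r_*$, the corresponding statement uses the loose pair of any time up to $3N$. The proof is by induction on $s$.

After a refresh at $p<s$ with value $r$, and until the next refresh,
$$x_{p+i}=x_pf_\chi(i),\qquad f_\chi(i)=1+(a^i-1)\chi,\qquad \chi=1-r/x_p.$$
By the induction hypothesis, $\chi\in[1-1/l,\,1-1/h]$ for the loose pair of time $j$. In particular, $f_\chi(i)>0$ for $i\le N$, so the state remains positive.

The ratio $f_\chi(i+1)/f_\chi(i)$ increases with $\chi$. At the upper endpoint it exceeds one and increases with $i$. At the lower endpoint it is below one and decreases with $i$.

In a window of at most $N$ steps, suppose that $i_0$ steps precede the first refresh. Their indices $i$ are at most $N-i_0,\dots,N-1$, respectively. The remaining steps have indices at most $0,1,2,\dots$. Multiplying the ratios and using $a^N\le E$ gives
$$(E-F/l)x_j\le x_s\le(E-F/h)x_j . \tag{19}$$

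Take $r^-$ and $X^+$ at time $j$. If $r^-=x_j/h$, then (19) gives $x_s\le X^+\le h_jr_j$. Otherwise, $r^-\le\min\{r_{\min},r_j\}$. If every value applied in $[j,s)$ is at least $r^-$, then (14) again gives $x_s\le X^+$. If not, the smallest applied value belongs to a packet $i>j$ with $r_i<r_j$. In that case, (14) and (16) give
$$x_s\le\max\{x_i,\ Ex_i-Fr_i\}\le h_ir_i\le h_ir_j.$$
The lower bound is symmetric. For $r_*$, use the same argument, noting that $x_s\le r_*+E|1-r_*|$ unless a smaller value is applied, and symmetrically. This proves (18).

*Step 2: the gap at time $t$.* Use the loose pair of time $t$. If $r^+=R_+x_t$, then $\Gamma_t\ge x_tG_1/(h^2(l+F))$. If $r^-=R_-x_t$, then $\Gamma_t\ge x_tG_2/(l^2(h+F))$.

In the remaining case, $r_{\min}=r_i<R_-x_t$ and $r_{\max}=r_j>R_+x_t$, with sending times $i,j\ge t-2N$. By (17), $x_i<x_t<x_j$. Also,
$$hl\,\Gamma_t\ge\Psi(x_t),\qquad \Psi(x):=E(h-l)x-F(hr_j-lr_i).$$
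Applied values are positive, so $x_t\le E^2x_i\le E^2r_i/R_-$. It therefore suffices to bound $\Psi(x_t)/r_i$ below by a constant multiple of $\beta_t$. Normalize $r_i=1$.

Suppose first that $j<i$. Then $i\le j+N$, which is immediate if $t\le j+N$. Otherwise $r_j$ has been held since a refresh $p\le j+N$. The state decreases on $[p,t]$, so $x_i<x_t$ forces $i<p$. Now (17) and (18) give $1\ge R_-x_i\ge R_-lr_j$. Together with $x_t>1/R_-$, this yields
$$\Psi(x_t)\ge hG_2/(El).$$

Suppose next that $i<j$. Put $t'=t$ if $t\le i+N$. Otherwise $r_i$ is held, and let $t'$ be its last refresh before $t$, after which the state increases. In both cases,
$$i<j<t'\le i+N,\qquad x_{t'}\le x_t<x_j.$$
Let $k$ be the first maximizer of the state on $[i,t']$. It is an interior point. It is also a refresh, because holding a value preserves the sign of $x_{k+1}-x_k$. Put $\mu=a^{t'-k}\le E$.

Apply (18) to the alternative play that selects packet $i$ at time $k$ and holds it until $t'$. This gives $\mu(x_k-1)\le\beta$, so
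$$d_1:=h-x_k\ge\beta(\mu-1)/E.$$
In the actual play, the ratio estimate of Step 1, started at the refresh $k$, gives $x_{t'}\ge x_k(1-(\mu-1)\alpha/l)$. Hence
$$d_2:=x_k-x_{t'}\le d_1\frac{E\alpha h}{\beta l}.$$
Using $r_j\le R_+x_k$, one obtains
$$\Psi(x_t)\ge E(\alpha+\beta)(h-d_1-d_2)-FhR_+(h-d_1)+Fl\ge\frac{lG_1}{l+F}+Ed_1G_3 .$$
This proves (15).

### 4) Convergence

Up to time $T_0$, the tight bound is $l_t=1+\varepsilon_1/E>1$. By (18), the state grows at least geometrically between times $3N$ and $T_0-N$. At all times, $x_{t+1}/x_t=1+O(\beta_t)$, and this ratio is bounded away from zero. The sum $\sum_{t\ge T_0}\beta_t$ is finite and independent of $T_0$. For a sufficiently large fixed $T_0$, both $x_t$ and $r_t$ therefore converge to a common limit in a fixed interval $[2,C_1]$, uniformly over all plays.

Truncate the strategy, append a neutral phase, and use the invariances of (14). From any idle state with $|x-r|\le\varepsilon_3D$, this moves $x$ in a chosen direction by an amount in $[D/2,\,C_1D]$. It ends in an idle state with $|x'-r'|\le\varepsilon_3D/2$.

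Given any idle state, choose $D$ so large that $|x|\le2C_1D$ and $|x-r|\le\varepsilon_3D$, and move toward the origin. Both inequalities then hold again with $D$ replaced by $(1-1/(4C_1))D$. Repetition drives $x_t$ and $r_t$ to zero uniformly. The strategy uses only the initial state and previously applied inputs, so Lemma 2 proves part (ii). ∎
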